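# Optimally Refined Cluster Robust Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gafarov and Ura (2026) correct the critical value of the cluster robust $t$-test so that its size error with $G$ clusters is $o(G^{-1})$. They assume sixteen moments and clusters of comparable size. This paper finds the best attainable error. When the scores have $p>2$ bounded moments, we construct analytical critical values with size error $O(G^{2-p})$, and we show that no test that is first-order equivalent to the $t$-test has a better uniform rate. Sixteen moments thus give $O(G^{-14})$, and three uniformly integrable moments give $o(G^{-1})$. The clusters need not be identically distributed. They may also have unequal and growing sizes, in which case an effective number of clusters replaces $G$. We further show that the critical value of Gafarov and Ura needs only four uniformly integrable moments, and that this is sharp.

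**Keywords:** Cluster robust inference, Cramér–Edgeworth expansion, Asymptotic refinement, Minimax coverage error

**JEL Classification:** C12, C21

## 1 Introduction

The accuracy of a cluster robust $t$-test is governed by the number of clusters, which is often modest even in a large dataset. The wild cluster bootstrap of Cameron, Gelbach and Miller (2008) is the usual remedy, but it does not reach a size error of $o(G^{-1})$ when the scores are skewed (Djogbenou, MacKinnon and Nielsen, 2019). Gafarov and Ura (2026, Theorem 2), henceforth GU, reach this order by inverting an estimated Cramér–Edgeworth expansion. Their theorem assumes bounded sixteenth moments, bounded cluster Gram matrices and the validity of the expansion. They verify the expansion under bounded densities and moments of every order. To our knowledge, theirs is the sharpest available result for heterogeneous clusters with fixed regressors.

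In this paper, we determine how small the size error can be made when the scores have $p>2$ bounded moments. We work under a density condition weaker than the one in GU and prove three results.

1. The critical value of GU has error $o(G^{-1})$ as soon as the fourth moments are uniformly integrable (Theorem 1).
2. New analytical critical values have error at most $CG_*^{2-p}$, where $G_*$ is an effective number of clusters (Theorem 2, our main result). In the setting of GU, $G_*$ is of order $G$. The interval is asymptotically as short as the usual one. The density condition can be dropped if a vanishing random perturbation is allowed.
3. The rate $G^{2-p}$ is optimal, while conventional critical values, including that of GU, cannot do better than $G^{1-p/2}$ (Theorem 3).

For i.i.d. data with sufficiently many moments, errors of any polynomial order can be obtained by repeated inversion of an Edgeworth expansion (Hall, 1983; Withers, 1983; Abramovitch and Singh, 1985) or by bootstrap iteration (Hall and Martin, 1988). These arguments estimate the coefficients of the expansion. With heterogeneous clusters, the higher coefficients contain products of moments of the same cluster, such as its variance times its third moment, and these have no sample analog. We avoid them by deleting the linear term from each factor of the characteristic function before taking expectations. The resulting expansion involves only sample power sums. This device is related to the product used by McLeish (1974) and to Hoeffding's (1977) description of unbiased estimators of zero. We remove nuisance coefficients by estimating the regression within groups, an idea of Ibragimov and Müller (2010).

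The closest work on optimal rates is Hall and Jing (1995), on one-sided intervals for the mean of an i.i.d. sample. They show that the normal approximation has the best uniform order under three moments, and an empirical Edgeworth correction under four. These orders are $G^{1-p/2}$, and our two-sided rate is their square. Calonico, Cattaneo and Farrell (2022) apply the same minimax criterion to local polynomial regression. Our lower bounds use rare outliers, as in Bahadur and Savage (1956). Theorem 1 parallels Hall's (1987) expansion of the i.i.d. Student statistic under minimal moments. Romano and Wolf (2000) and Ramdas and Martinez-Taboada (2026) give efficient confidence sets for a mean whose coverage is at least nominal, using a known bound on the support or on a moment. Our criterion penalizes over-coverage as well.

Section 2 gives the model, the construction and the theorems. Section 3 concludes. All proofs are in the appendix.

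## 2 Inverting a Cramér–Edgeworth Expansion to All Orders with Clustered Errors

### 2.1 The Setup

Consider the model $Y_g=X_g\beta+u_g$, $g=1,\ldots,G$, where $X_g$ is $N_g\times k$. All probabilities are conditional on the regressors, and the vectors $u_g$ are independent with mean zero. The design and the distributions may change with $G$. For a fixed $\lambda\ne0$, we test $H_0:\lambda'\beta=c_0$ against the two-sided alternative at level $\alpha\in(0,1)$. Let $\hat\beta$ be the OLS estimator and $\hat u_g$ its residuals, and put
$$
\Pi=\Big(\frac1G\sum_gX_g'X_g\Big)^{-1},\quad \hat\sigma^2=\frac1G\sum_g(\lambda'\Pi X_g'\hat u_g)^2,\quad t=\sqrt G\,\frac{\lambda'\hat\beta-c_0}{\hat\sigma}.
$$
Write $\sigma^2=G^{-1}\sum_gE(\lambda'\Pi X_g'u_g)^2$ and $z=\Phi^{-1}(1-\alpha/2)$.

To state the critical value of GU, let $b_g=X_g'X_g\Pi\lambda$ and
$$
\hat\omega_{1g}=\frac{\lambda'\Pi X_g'\hat u_g}{\hat\sigma},\quad
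\hat\omega_{2g}=\begin{pmatrix}\Pi X_g'\hat u_g/\hat\sigma\\ b_g\hat\omega_{1g}\end{pmatrix},\quad
\Gamma=\begin{pmatrix}-G^{-1}\sum_gb_gb_g'&I_k\\ I_k&0\end{pmatrix}.
$$
Let $\hat\mu_{1,2},\hat\mu_{2,2},\hat\mu_{1,1,1},\hat\mu_{1,1,1,1}$ be the averages over $g$ of $\hat\omega_{1g}\hat\omega_{2g}$, $\hat\omega_{2g}'\Gamma\hat\omega_{2g}$, $\hat\omega_{1g}^3$, $\hat\omega_{1g}^4$. After collecting terms, their critical value is
$$
\hat{cv}_{\rm GU}=z+\frac1G\Big[\frac{z^5+2z^3-3z}{18}\hat\mu_{1,1,1}^2-\frac{z^3-3z}{12}\hat\mu_{1,1,1,1}+\frac z2\big(\hat\mu_{2,2}+(z^2-1)\hat\mu_{1,2}'\Gamma\hat\mu_{1,2}\big)\Big].\tag{1}
$$

We allow unequal clusters through known numbers $s_g>0$ that bound the order of magnitude of the scores. In the setting of GU, $s_g=1$. Define
$$
A_g=\frac{\Pi X_g'X_g}{G},\quad f_g^2=\frac{s_g^2}{\sum_ls_l^2},\quad \varsigma=\frac{(\sum_ls_l^2)^{1/2}}{G},\quad \frac1{G_*}=\max_g\max\{\|A_g\|,f_g^2\}.
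$$
Then $G_*\le G$ is an effective number of clusters, in the spirit of Carter, Schnepel and Steigerwald (2017). Fix $p>2$ and a constant $K$.

**Assumption 1.** *(i) The condition number of $\Pi$ is at most $K$, and $\sigma^2\ge(KG)^{-1}\sum_gs_g^2$. (ii) $E\|\Pi X_g'u_g/s_g\|^p\le K$ for every $g$.*

**Assumption 2.** *There is a set $\mathcal C$ of clusters with $\sum_{g\in\mathcal C}f_g^2\ge1/K$ such that $v'\Pi X_g'u_g/s_g$ has a density bounded by $K$ whenever $g\in\mathcal C$ and $\|v-\lambda\|\le1/K$.*

We call the design *balanced* if $s_g=1$ for all $g$ and $G_*\ge G/K$. We measure uniform integrability by
$$
\mathcal T_p=\max_gE\big[\|\Pi X_g'u_g/s_g\|^p;\ \|\Pi X_g'u_g/s_g\|>G_*^{1/4}\big]\le K,
$$
where $E[\,\cdot\,;\mathcal A]$ is the expectation restricted to the event $\mathcal A$.

### 2.2 The Critical Values

**Correction polynomials.** Fix an integer $R\ge2$ and let $d=R+2$. For a scalar $a$ and a vector $\mathbf b=(\mathrm b_2,\ldots,\mathrm b_d)$, define polynomials $\ell_j$ by
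$$
\log\Big(e^{ay}-ay\exp\Big(-\sum_{l=2}^d\mathrm b_ly^l\Big)\Big)=\frac{a^2y^2}2+\sum_{j\ge3}\ell_j(a,\mathbf b)y^j.\tag{2}
$$
We use variables $w=(w_2,\ldots,w_d)$ and $\nu$, and write $x=(w_3,\ldots,w_d,\nu)$ and $\rho_j=w_j/w_2^{j/2}$. Give $w_j$ and $\rho_j$ the *weight* $j-2$, and give $\nu$ the weight $2$. Weights add under multiplication. Let $\mathcal L(w;a,\mathbf b)$ be the sum of the terms of weight at most $R$ in the power series of $\exp(\sum_{j=3}^dw_j\ell_j(a,\mathbf b))$.

By *boundaries* we mean functions $B_\pm(w,\nu)$ that are smooth near $\{w_2>0,x=0\}$ and equal $\pm z\sqrt{w_2}$ at $x=0$. We suppress the argument $\nu$ and define
$$
\Theta(\mu,w,v)=\Phi\Big(\frac{B_+(w)-\mu}{\sqrt v}\Big)-\Phi\Big(\frac{B_-(w)-\mu}{\sqrt v}\Big),\qquad
\Lambda_q(w)=\mathcal L(w;\partial_\mu,\partial_w)\,\partial_\mu^q\Theta\,\Big|_{\mu=0,\ v=w_2}.
$$
The derivatives act on $\Theta$ only, with $v$ held fixed.

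Let $P_\pm(\rho_3,\ldots,\rho_d,\nu)$ be polynomials without constant term. Their boundaries are the solutions $s=B_\pm$, given by the implicit function theorem, of
$$
s=\sqrt{\tilde w_2}\,\big(\pm z+P_\pm(\tilde\rho,\nu)\big),\qquad
\tilde w_j=\sum_{l=0}^{j-2}\binom jlw_{j-l}(-\nu s)^l+(j-1)s(-\nu s)^{j-1},\tag{3}
$$
where $\tilde\rho_j=\tilde w_j/\tilde w_2^{j/2}$. If $1/\nu$ numbers have sum $s$ and power sums $w_j$, then the $\tilde w_j$ are their power sums after centering.

**Lemma 2.1.** *There are polynomials $P_\pm$, depending only on $\alpha$ and $R$, such that for every $w_2>0$ the Taylor series of $\Lambda_0-(1-\alpha)$ and $\Lambda_1$ at $x=0$ have no terms of weight at most $R$. They are computed by a finite linear recursion, and*
$$
P_\pm=-\frac{z^2}3\rho_3\pm\Big(\frac{z^3+z}4\rho_4-\frac{4z^3+3z}{18}\rho_3^2-\frac{z^3}2\nu\Big)+\text{terms of weight at least }3.
$$

*Proof.* See Appendix A.1. ∎

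The condition on $\Lambda_0$ gives the correct size for bounded scores. The condition on $\Lambda_1$ makes the test locally unbiased, so that the bias caused by discarding outliers affects the size only through its square. The part of the display that is linear in $z$ matches the Bartlett correction of empirical likelihood (DiCiccio, Hall and Romano, 1991).

**The procedure.** Let $\gamma=\min\{p-2,1\}/3$. Choose
$$
0<\kappa\le\gamma/(8p),\qquad R\ge(p-1)/\kappa,\tag{4}
$$
and put $n=\lfloor G_*/\log G_*\rfloor$ and $\eta=n^{-\kappa}$.

*Step 1.* Without using the outcomes, partition the clusters into groups $I_1,\ldots,I_{3n}$ such that
$$
\Big\|\sum_{g\in I_j}A_g-\frac{I_k}{3n}\Big\|\le\frac{4k^2+5}{G_*},\qquad\Big|\sum_{g\in I_j}f_g^2-\frac1{3n}\Big|\le\frac{4k^2+5}{G_*}.\tag{5}
$$
Such a partition exists by the Steinitz lemma (Grinberg and Sevast'yanov, 1980): vectors of norm at most one in an $m$-dimensional normed space that sum to zero can be ordered so that all partial sums have norm at most $m$. Apply it to the vectors $(A_g,f_g^2)-G^{-1}(I_k,1)$, whose two components have norm at most $2/G_*$. Then cut the ordered list into $3n$ runs whose lengths differ by at most one.

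*Step 2.* Let $\hat\beta_j$ be the OLS estimator in group $j$, and let $T_j=\lambda'\hat\beta_j/(3n\varsigma)$. For $i\le n$, let $U_i=T_{3i-2}+T_{3i-1}+T_{3i}$. Discard the triple $i$ if the range of these three numbers exceeds $\eta$.

*Step 3.* Let $N$ be the number of retained triples and $\bar U$ the mean of their $U_i$. Put $e_i=U_i-\bar U$ for every $i\le n$. Let $\hat W_j$ be the sum of $e_i^j$ over the retained triples, and let $\hat\rho_j=\hat W_j/\hat W_2^{j/2}$.

*Step 4.* If exactly two triples $i,j$ are discarded, set $\hat\alpha=\alpha-\mathrm{cl}(2z\phi(z)e_ie_j/\hat W_2)$, where $\mathrm{cl}$ is the projection onto $[-\alpha(1-\alpha),\alpha(1-\alpha)]$. Otherwise set $\hat\alpha=\alpha$. Define
$$
\hat c_\pm=\pm\Phi^{-1}(1-\hat\alpha/2)+P_\pm(\hat\rho,1/N),\qquad \hat\theta_\pm=n\varsigma\big(\bar U-\hat c_\pm\hat W_2^{1/2}/N\big).
$$

The confidence interval for $\lambda'\beta$ is $CI=[\hat\theta_+,\hat\theta_-]$. If a step is undefined, we use the normal interval. Whenever $\hat\sigma>0$,
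$$
c_0\in CI\iff\hat{cv}_-\le t\le\hat{cv}_+,\qquad\text{where }\hat{cv}_\pm=\sqrt G(\lambda'\hat\beta-\hat\theta_\pm)/\hat\sigma.
$$
These critical values do not involve $c_0$, and they depend on the outcomes only through the OLS residuals.

### 2.3 Main Results

The positive constants $c$ and $C$ depend only on $p,K,k,\lambda,\alpha,\kappa$ and $R$. We begin with the critical value (1).

**Theorem 1.** *Suppose that the design is balanced and that Assumptions 1 and 2 hold with $p=4$. Then, under $H_0$,*
$$
\big|Pr(|t|\le\hat{cv}_{\rm GU})-(1-\alpha)\big|\le CG^{-1}(\mathcal T_4+G^{-c}).
$$
*In particular, the error is $o(G^{-1})$ if the variables $\|\Pi X_g'u_g\|^4$ are uniformly integrable.*

*Proof.* See Appendix A.3. ∎

The next theorem is our main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold for some $p>2$, and that $\kappa$ and $R$ satisfy (4).*

*(i) The coverage error satisfies*
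$$
\big|Pr(\lambda'\beta\in CI)-(1-\alpha)\big|\le CG_*^{2-p}\big(\mathcal T_p^2+G_*^{-\gamma/5}\big).
$$
*It is therefore $O(G_*^{2-p})$, and it is $o(G_*^{2-p})$ if the variables $\|\Pi X_g'u_g/s_g\|^p$ are uniformly integrable.*

*(ii) As $G_*\to\infty$, $\hat{cv}_\pm\to\pm z$ in probability.*

*(iii) Statements (i) and (ii) hold without Assumption 2 if an independent uniform variable on $[-G_*^{-1/2},G_*^{-1/2}]$ is added to each $T_j$.*

*Proof.* See Appendix A.4. ∎

A lower bound must exclude tests that ignore the data, since these can have exact size. It is enough to ask for agreement with the $t$-test under one Gaussian null distribution.

**Theorem 3.** *Fix $p>2$ and a sequence of designs in which $\max_g\|\Pi X_g'X_g\|$ and the condition number of $\Pi$ are bounded. Let $s_g=1$, let $K$ be sufficiently large, and let $\mathcal F_G$ be the set of null distributions that satisfy Assumptions 1 and 2. For a possibly randomized test $\varphi_G$, put $\mathrm{err}_G=\sup_{\mathcal F_G}|E\varphi_G-\alpha|$.*

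*(i) Suppose that $E|\varphi_G-1\{|t|>z\}|\to0$ under a null distribution with $u_g=X_g\lambda\epsilon_g$ and i.i.d. standard normal $\epsilon_g$. Then $\liminf G^{p-2}\,\mathrm{err}_G>0$.*

*(ii) Consider the sample mean, $N_g=X_g=\lambda=1$. Suppose that $\varphi_G=0$ whenever $|t|\le c'$, for a constant $c'>1$. Then $\liminf G^{p/2-1}\,\mathrm{err}_G>0$. At $\alpha=0.05$, this applies to $\hat{cv}_{\rm GU}$.*

*Proof.* See Appendix A.5. ∎

By Theorems 2 and 3(i), the minimax size error in a balanced design is of exact order $G^{2-p}$. Third-order refinement uniformly over $\mathcal F_G$ is thus possible if and only if $p>3$. Theorem 3(ii) shows that uniform integrability in Theorem 1 cannot be weakened to boundedness. The least favorable distributions depend on $G$.

**Remark 1.** The procedure does not use $K$, and one pair $(\kappa,R)$ serves all $p$ in a compact subset of $(2,\infty)$. The choice (4) is made for ease of proof and leads to a large $R$, for instance $R\ge144$ when $p=3$. Theorem 2 is a statement about rates. We report no simulations and make no claim about its performance with very few clusters.

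### 2.4 Sufficient Conditions for Assumptions 1 and 2

Assumption 1 of GU, with bounded $p$th moments of $X_g'u_g$, gives a balanced design that satisfies our Assumption 1. Under the hypotheses of their Theorem 2, the perturbed interval of Theorem 2(iii) therefore has error $O(G^{-14})$, whether or not their expansion holds.

The conditions under which GU verify the expansion (their Theorem 3) imply Assumption 2, so no perturbation is needed there. They require a bounded density for every unit linear combination of an augmented score. The first coordinate of that vector is $\lambda'\Pi X_g'u_g/\sigma$, and $X_g'u_g$ is a linear function of it. For $v$ near $\lambda$, the variable $v'\Pi X_g'u_g$ is thus a linear combination whose coefficient vector is bounded away from zero. We do not claim that the expansion alone implies Assumption 2.

For an example outside their framework, let the regressors be bounded, let the individual errors have bounded $p$th moments, and let the smallest eigenvalue of $\sum_gX_g'X_g$ be of order $\sum_gN_g$. Take $s_g=GN_g/\sum_lN_l$. Assumption 1(ii) holds by Minkowski's inequality. Assumption 1(i) holds if $Var(\lambda'\hat\beta)$ is of order $\sum_gN_g^2/(\sum_gN_g)^2$, as with cluster-level treatments and shocks. Here $G_*$ is of order $\sum_gN_g^2/\max_gN_g^2$, and the cluster sizes are otherwise unrestricted.

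## 3 Conclusion

With $p$ bounded moments and heterogeneous clusters of comparable size, the smallest uniform size error of a two-sided test equivalent to the $t$-test is of order $G^{2-p}$. Analytical critical values attain this order, and the upper bound extends to unequal clusters. For third-order refinement, three uniformly integrable moments suffice with these critical values, and four with the critical value of GU.

## Appendix A. Proofs

The bounds in Theorems 1 and 2 are trivial for bounded $G_*$, so we take $G_*$ large.

### A.1 Proof of Lemma 2.1

The left side of (2) vanishes at $a=0$. By this and by homogeneity, each monomial of $\ell_j$ has the form $a^m\mathrm b_{l_1}\cdots\mathrm b_{l_r}$ with $m\ge1$ and $m+l_1+\cdots+l_r=j$. The operator $w_j\partial_\mu^m\partial_{w_{l_1}}\cdots\partial_{w_{l_r}}$ changes the weight by $m-2+2r$. This is at least one, since $m=j\ge3$ when $r=0$. These changes add over products, so every term of $\mathcal L-1$ raises the weight.

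These operators and $\Theta$ are invariant under the scaling $(\mu,w_j,v)\mapsto(c\mu,c^jw_j,c^2v)$. Hence $w_2^{q/2}\Lambda_q$ depends only on $(\rho,\nu)$, and it suffices to meet the conditions at $w_2=1$.

At $x=0$ we have $\Lambda_0=1-\alpha$ and $\Lambda_1=0$. Suppose that the terms of weights $1,\ldots,r-1$ vanish, and let $L_0$ and $L_1$ be the terms of weight $r$ in $\Lambda_0$ and $\Lambda_1$. Add polynomials $\pi_\pm$ of weight $r$ to $P_\pm$. In (3), every term of $\tilde w_j-w_j$ has weight greater than $j-2$, and $s$ enters the right side only together with $\nu$. Thus $B_\pm$ changes by $\sqrt{w_2}\,\pi_\pm(\rho,\nu)$ plus terms of higher weight. Since $\mathcal L-1$ raises the weight, $\Lambda_0$ and $\Lambda_1$ change by
$$
\phi(z)(\pi_+-\pi_-)\qquad\text{and}\qquad z\phi(z)(\pi_++\pi_-),
$$
plus terms of higher weight. The choice $\pi_\pm=-(L_1/z\pm L_0)/(2\phi(z))$ completes the induction.

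For the first terms, (2) gives $\ell_3=a^3/6+a\mathrm b_2$ and $\ell_4=-a^4/12+a\mathrm b_3$. Consider boundaries $B_\pm=\sqrt{w_2}(\pm z+c_1\rho_3\pm c_2)$, where $c_1$ is a constant and $c_2$ has weight two. The symmetry $(\mu,w_j)\mapsto(-\mu,(-1)^jw_j)$ removes the odd weights from $\Lambda_0$ and the even weights from $\Lambda_1$. Up to weight two, differentiation gives $\sqrt{w_2}\Lambda_1=2z\phi(z)(c_1+z^2/3)\rho_3$ and
$$
\frac{\Lambda_0-(1-\alpha)}{2\phi(z)}=\Big(c_2-\frac{c_1^2z}2\rho_3^2\Big)-c_1\Big(z+\frac{z^3}3\Big)\rho_3^2+\Big(\frac{z^3-3z}{12}+c_1z\Big)\rho_4-\frac{z^5+2z^3-3z}{18}\rho_3^2.\tag{6}
$$
The four terms come from $1$, $w_3\ell_3$, $w_4\ell_4$ and $w_3^2\ell_3^2/2$, respectively. Therefore $c_1=-z^2/3$ and $c_2=(z^3+z)\rho_4/4-(4z^3+3z)\rho_3^2/18$. By (3), $c_2$ equals the weight-two term of $P_+$ plus $-\nu z^3/2-3c_1\nu z=\nu z^3/2$. This gives the stated formula. ∎

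### A.2 An Expansion in Sample Power Sums

Fix $p>2$, $\kappa\in(0,1/4)$, $R\ge2$ and boundaries $B_\pm$. Let $\nu=1/N$, and let $\eta$ be of exact order $N^{-\kappa}$. Consider independent variables $y_1,\ldots,y_N$ with means $m_i$ that satisfy the following.

**(B1)** $|y_i|\le C\eta$, $\ E|y_i|^p\le CN^{-p/2}$, $\ V:=\sum_iEy_i^2\ge c$, and $\bar m:=\sum_i|m_i|\le\eta$.

**(B2)** At least $cN$ of the $y_i$, called *smooth*, have a density bounded by $C\sqrt N\log N$.

Let $S=\sum_iy_i$, $W_j=\sum_iy_i^j$, $W=(W_2,\ldots,W_d)$ and $\mathcal G=\{|W_2-V|\le V/2\}$. A superscript $J$ means that the indices in $J$ are left out of the sums. A quantity is *negligible* if it is $O(N^{-M})$ for every $M$.

By Bernstein's inequality, $Pr(|S|>\log N)$ is negligible, and so is $1-Pr(\mathcal G^J)$ for $|J|\le2$. On $\mathcal G$ we have $|W_j|\le(C\eta)^{j-2}$ for $j\ge3$. With $p_*=\min\{p,3\}$, we have $\sum_iE|y_i|^{p_*}\le CN^{1-p_*/2}$. The von Bahr–Esseen inequality with exponent $p_*/2$ then gives
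$$
E|W_2-V|+\sum_iE|y_i|^3\le CN^{-\gamma}.\tag{7}
$$

Fix a smooth function $\chi(w)\in[0,1]$ with compact support, on which $B_\pm$ are defined and $B_+-B_-$ is bounded away from zero. We choose it equal to one near all values that $W^J$ can take on $\mathcal G^J$ for large $N$. For small $|u|$, let
$$
F_u(s,w)=\chi(w)1\{B_-(w)-u\le s\le B_+(w)+u\},\qquad
\hat F_u(\theta,\tau)=\frac1{(2\pi)^d}\int e^{-\mathrm i\theta s-\mathrm i\tau'w}F_u\,ds\,dw.
$$
After integration in $s$, the $w$-derivatives of order $L$ are $O((1+|\theta|)^L)$. Integration by parts in $w$ gives, for every $L$,
$$
|\hat F_u(\theta,\tau)|\le C_L\big(1+\|\tau\|/(1+|\theta|)\big)^{-L}.\tag{8}
$$
Let $Z_0$ be an independent standard normal variable, and put
$$
h=N^{-2R},\qquad H=\eta^{-1/(10d)},\qquad\mathcal D=\{|\theta|\le H,\ \|\tau\|\le H(1+|\theta|)\}.
$$
The volume of $\mathcal D$ is $O(H^{2d})$.

**Lemma A.1.** *Let $\mathcal B$ be a set of $\lceil N/H\rceil$ smooth indices. Let $u$ be a random variable with $|u|\le\eta$, such that $(u,(y_i)_{i\notin\mathcal B})$ is independent of $(y_i)_{i\in\mathcal B}$. Then, up to a negligible error,*
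$$
EF_u(S+hZ_0,W)=\int_{\mathcal D}E\big[\hat F_u(\theta,\tau)e^{\mathrm i\theta S+\mathrm i\tau'W}\big]e^{-h^2\theta^2/2}\,d\theta\,d\tau.
$$

*Proof.* By Fourier inversion, the identity is exact with $\mathbb R^d$ in place of $\mathcal D$. By (8), the region $\|\tau\|>H(1+|\theta|)$ contributes at most $C_Lh^{-d}H^{d-1-L}$, which is negligible.

Now let $|\theta|>H$ and $\|\tau\|\le H(1+|\theta|)$, and put $\psi(y)=\theta y+\sum_l\tau_ly^l$. Each $y_i$ lies in $[-C/\sqrt N,C/\sqrt N]$ with probability at least $1/2$. On this interval, $|\theta|/2\le|\psi'|\le2|\theta|$. So, for any real $\varphi$ and $\varepsilon\in(0,1)$, the points of the interval at which $\psi$ is within $\varepsilon$ of $\varphi+2\pi\mathbb Z$ have Lebesgue measure at most $C\varepsilon(N^{-1/2}+|\theta|^{-1})\le C\varepsilon/H$.

For smooth $y_i$ and $\varepsilon=cH/(\sqrt N\log N)$, this set has probability at most $1/4$. Taking $\varphi$ to be the argument of $Ee^{\mathrm i\psi(y_i)}$, we obtain
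$$
1-|Ee^{\mathrm i\psi(y_i)}|=E[1-\cos(\psi(y_i)-\varphi)]\ge cH^2/(N\log^2N).
$$
The product of these characteristic functions over $\mathcal B$ factors out of the integrand and has modulus at most $\exp(-cH/\log^2N)$. By (8), the rest of the integrand has absolute integral $O(h^{-d})$. ∎

**Lemma A.2.** *Write $m_J=\prod_{i\in J}m_i$. Both $Pr(\mathcal G,\ B_-(W)\le S\le B_+(W))$ and $EF_0(S+hZ_0,W)$ equal*
$$
\sum_{|J|\le2}m_J\,E\big[\Lambda_{|J|}(W^J);\mathcal G^J\big]+O(\eta^R+\bar m^3/\eta).
$$

*Proof.* Up to negligible errors, the probability lies between the values of $EF_u(S+hZ_0,W)$ at $u=\pm\sqrt h$. It therefore suffices to treat this expectation for a constant $|u|\le\sqrt h$. We use Lemma A.1.

Let $(\theta,\tau)\in\mathcal D$ and $\Upsilon(y)=e^{\mathrm i\psi(y)}-\mathrm i\theta y$. Independence gives the exact identity
$$
Ee^{\mathrm i\theta S+\mathrm i\tau'W}=\prod_i\big(E\Upsilon(y_i)+\mathrm i\theta m_i\big)=\sum_J(\mathrm i\theta)^{|J|}m_J\,E\prod_{i\notin J}\Upsilon(y_i).\tag{9}
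$$
For $(a,\mathbf b)=(\mathrm i\theta,\mathrm i\tau)$, the left side of (2) is analytic and bounded on the disc $|y|\le cH^{-2}$. Hence $|\ell_j(\mathrm i\theta,\mathrm i\tau)|\le(CH^2)^j$, and
$$
\prod_{i\notin J}\Upsilon(y_i)=\exp\Big(\mathrm i\tau'W^J-\frac{\theta^2}2W_2^J+\sum_{j\ge3}\ell_j(\mathrm i\theta,\mathrm i\tau)W_j^J\Big).\tag{10}
$$
The modulus of (10) is at most $\exp(CH^6\eta W_2)\le e^{W_2}$, and $Ee^{2W_2}\le\prod_i(1+CEy_i^2)\le C$. So the terms of (9) with $|J|\ge3$ sum to $O(H^3\bar m^3)$. By the Cauchy–Schwarz inequality, restricting the other expectations to $\mathcal G^J$ has a negligible effect.

On $\mathcal G^J$ we have $|\ell_jW_j^J|\le(CH^6\eta)^{j-2}$. Expanding the exponential by weight shows that (10) equals
$$
e^{\mathrm i\tau'W^J-\theta^2W_2^J/2}\,\mathcal L(W^J;\mathrm i\theta,\mathrm i\tau)+O\big((H^6\eta)^{R+1}\big).
$$
After integration over $\mathcal D$, the errors so far are $O(\eta^R+\bar m^3/\eta)$, because $H^{8d}\le1/\eta$.

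The main term for $J$ is $m_J$ times the expectation over $\mathcal G^J$ of
$$
\int_{\mathcal D}\hat F_u(\theta,\tau)(\mathrm i\theta)^{|J|}\mathcal L(W^J;\mathrm i\theta,\mathrm i\tau)\,e^{\mathrm i\tau'W^J-\theta^2(W_2^J+h^2)/2}\,d\theta\,d\tau.
$$
By (8) and $W_2^J\ge c$, extending the integral to $\mathbb R^d$ has a negligible effect. Moreover,
$$
\int\hat F_u\,e^{\mathrm i\theta\mu+\mathrm i\tau'w-\theta^2v/2}\,d\theta\,d\tau=EF_u(\mu+\sqrt vZ_0,w),
$$
which is $\chi(w)\Theta(\mu,w,v)$ with the boundaries widened by $u$. Differentiating this identity shows that the extended integral is $\Lambda_{|J|}(W^J)+O(\sqrt h)$. Finally, $\sqrt h\le\eta^R$. ∎

### A.3 Proof of Theorem 1

In this subsection, take $\kappa=1/100$, $R=200$, $\eta=G^{-\kappa}$ and $\varrho=G^{-1}\eta^{-4}=G^{-0.96}$. Here $\gamma=1/3$. Put
$$
\xi_g=\frac{\Pi X_g'u_g}{\sigma\sqrt G},\qquad y_g=\lambda'\xi_g,\qquad\zeta_g=(\xi_g',y_gb_g')',\qquad Z=\sum_g\zeta_g.
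$$
Define $\hat y_g$ and $\hat\zeta_g$ in the same way from $\hat\xi_g=\xi_g-A_g\sum_l\xi_l$. The $b_g$ and $\Gamma$ are bounded, and $\|\hat\xi_g-\xi_g\|\le C\|Z\|/G$. Expanding the square, as in Lemma 2.1 of GU, gives
$$
t=S/\sqrt{\hat V},\qquad\hat V:=\sum_g\hat y_g^2=W_2-Z'\Gamma Z/G.
$$
The sample moments in (1) are
$$
\frac{\hat\mu_{1,1,1}^2}G=\frac{(\sum\hat y_g^3)^2}{\hat V^3},\quad\frac{\hat\mu_{1,1,1,1}}G=\frac{\sum\hat y_g^4}{\hat V^2},\quad\hat\mu_{1,2}=\frac{\sum\hat y_g\hat\zeta_g}{\hat V},\quad\hat\mu_{2,2}=\frac{\sum\hat\zeta_g'\Gamma\hat\zeta_g}{\hat V}.
$$

Call $g$ *large* if $\|\xi_g\|>\eta$. Two or more clusters are large with probability $O(\varrho^2)$. Otherwise we condition on which cluster, if any, is large. The remaining $y_g$ are then independent and satisfy (B1) and (B2), with $V=1+O(\varrho)$ and $\bar m=O(\varrho)$. Their conditional means satisfy $\|E\zeta_g\|\le CG^{-2}\eta^{-3}$.

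*One large cluster.* The event that some $\|\xi_g\|$ exceeds one has probability $O(\mathcal T_4/G)$. So condition on a value $\xi_g$ with $\eta<\|\xi_g\|\le1$. By (7) and Markov's inequality, outside an event of probability $O(G^{-1/6})$,
$$
\Big|\sum_{l\ne g}y_l^2-1\Big|+\sum_{l\ne g}|y_l|^3\le G^{-1/6},\qquad\|Z\|^2+\sum_l\|\xi_l\|^2\le G^{1/6}.
$$
Then $\hat V=1+y_g^2+O(G^{-1/6})$. Since $\hat\mu_{1,1,1}^2\le\hat\mu_{1,1,1,1}$, also $\hat{cv}_{\rm GU}=z+O(y_g^4+G^{-1/6})$. By the Berry–Esseen theorem, the conditional acceptance probability is
$$
\Phi\big(z\sqrt{1+y_g^2}-y_g\big)-\Phi\big(-z\sqrt{1+y_g^2}-y_g\big)+O(y_g^4+G^{-1/6}).
$$
The leading term is smooth and even in $y_g$, and its second derivative vanishes at zero. It is therefore $1-\alpha+O(y_g^4)$. Summing over $g$, this case contributes $O(\mathcal T_4/G+\varrho G^{-1/6})$ to the error.

*No large cluster.* All expectations are now conditional on this event. Let $\mu_1=\sum_gE[y_g\zeta_g]$ and $\mu_2=\sum_gE[\zeta_g'\Gamma\zeta_g]$. By Bernstein's inequality, outside a negligible event, $\|Z\|\le\log G$ and $\sum_g\zeta_g\zeta_g'$ is within $\eta\log G$ of its mean. Consequently:

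- $\hat\mu_{1,2}-\mu_1$, $\hat\mu_{2,2}-\mu_2$ and $W_2-1$ are $O(\eta\log G)$;
- $\sum\hat y_g^3=W_3+O(G^{-1}\log G)$, where $W_3=O(\eta)$;
- $\sum\hat y_g^4=W_4+O(\eta G^{-1}\log G)$.

Substituting in (1), we get
$$
\hat{cv}_{\rm GU}\sqrt{\hat V}=B(W)+\bar u+O(\eta G^{-1}\log^3G),\tag{11}
$$
where
$$
B(w)=\sqrt{w_2}\Big(z+\frac{z^5+2z^3-3z}{18}\rho_3^2-\frac{z^3-3z}{12}\rho_4\Big),\qquad
\bar u=\frac z{2G}\big(\mu_2+(z^2-1)\mu_1'\Gamma\mu_1-Z'\Gamma Z\big).
$$

We apply Appendix A.2 with $B_\pm=\pm B$. By (6), $\Lambda_0-(1-\alpha)$ has no terms of weight at most two. On $\mathcal G$ we have $W_3^2\le CW_4$, and $|W_j|\le C\eta W_4$ for $5\le j\le d$. Taylor's theorem thus gives $|\Lambda_0(W)-(1-\alpha)|\le C\eta W_4$, whose expectation is $O(\eta/G)$. Also, $\Lambda_1$ vanishes at $x=0$. Lemma A.2 and (7) yield
$$
EF_0(S+hZ_0,W)=1-\alpha+O(\eta/G+\varrho G^{-1/3}+\varrho^2).\tag{12}
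$$

It remains to account for $\bar u$. Fix $\mathcal B$ as in Lemma A.1, and from now on omit $\mathcal B$ from the sums that define $Z$, $\mu_1$ and $\mu_2$. This changes $\mu_1$ and $\mu_2$ by $O(1/H)$. By Bernstein's inequality, it changes $Z$ by at most $H^{-1/2}\log G$ outside a negligible event. So (11) still holds with remainder $O(H^{-1/3}/G)$. We also truncate $\bar u$ at $\pm G^{-1}\log^3G$, which changes it negligibly in probability and in $L^1$.

Up to negligible errors, the acceptance probability now lies between the two values of $EF_u(S+hZ_0,W)$ with $u=\bar u\pm H^{-1/4}/G$. Lemma A.1 applies to both. On $\mathcal D$ we have $\hat F_u=\hat F_0+u\dot F+O(Hu^2)$, where
$$
\dot F(\theta,\tau)=\frac1{(2\pi)^d}\int2\chi(w)\cos(\theta B(w))e^{-\mathrm i\tau'w}\,dw
$$
also satisfies (8). With $w^0=(1,0,\ldots,0)$, (7) gives $E\|W-w^0\|\le CG^{-1/3}$. Hence
$$
EF_u(S+hZ_0,W)-EF_0(S+hZ_0,W)=\int_{\mathcal D}\dot F\,e^{\mathrm i\tau'w^0}E[ue^{\mathrm i\theta S}]\,d\theta\,d\tau+O(G^{-5/4}).\tag{13}
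$$

For $|\theta|\le H$, Taylor's theorem gives
$$
E[\zeta_ge^{\mathrm i\theta y_g}]=\mathrm i\theta E[y_g\zeta_g]+O(H^2G^{-3/2}),\qquad E[\zeta_g'\Gamma\zeta_ge^{\mathrm i\theta y_g}]=E[\zeta_g'\Gamma\zeta_g]+O(HG^{-3/2}).
$$
Any product of all but at most two of the $Ee^{\mathrm i\theta y_l}$ is $e^{-\theta^2/2}+O(H^3G^{-1/2})$. Expanding the quadratic form, we find
$$
E[Z'\Gamma Ze^{\mathrm i\theta S}]=(\mu_2-\theta^2\mu_1'\Gamma\mu_1)e^{-\theta^2/2}+O(H^5G^{-1/2}),
$$
and so
$$
E[ue^{\mathrm i\theta S}]=\frac1G\Big(\frac z2\mu_1'\Gamma\mu_1(z^2-1+\theta^2)\pm H^{-1/4}\Big)e^{-\theta^2/2}+O(H^5G^{-3/2}).
$$
Insert this in (13). The remainder contributes $O(G^{-5/4})$, and the integral of the main term extends to $\mathbb R^d$ at a negligible cost. Since
$$
\int\dot Fe^{\mathrm i\tau'w^0}d\tau=\frac{\cos(\theta z)}\pi,\qquad\int\cos(\theta z)(z^2-1+\theta^2)e^{-\theta^2/2}d\theta=0,
$$
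the difference (13) is $O(H^{-1/4}/G)$. Together with (12), this case contributes $O(G^{-1-c})$. ∎

### A.4 Proof of Theorem 2

Put $\delta=G_*^{1-p/2}$ and $\varrho=\delta\eta^{-p}$. Since $\delta\le n^{-3\gamma/2}$, (4) implies
$$
\varrho\le n^{-\gamma},\qquad\varepsilon_n:=\varrho^2n^{-\gamma/2}+\varrho^3/\eta+\eta^R\le C\delta^2n^{-\gamma/4}.\tag{14}
$$

**Reduction to independent scalars.** Now let $\xi_g=\Pi X_g'u_g/(G\varsigma)$, so that $\hat\beta-\beta=\varsigma\sum_g\xi_g$ and $E\|\xi_g\|^p\le Kf_g^p$. By (5),
$$
a_j:=T_j-\frac{\lambda'\beta}{3n\varsigma}=\sum_{g\in I_j}v_j'\xi_g,\qquad v_j'=\lambda'\Big(3n\sum_{g\in I_j}A_g\Big)^{-1}=\lambda'+O(1/\log G_*).
$$
The variables $y_i=a_{3i-2}+a_{3i-1}+a_{3i}$ are independent with mean zero. The Marcinkiewicz–Zygmund and Minkowski inequalities and (5) give $E|a_j|^p\le Cn^{-p/2}$. Moreover,
$$
E\Big(\sum_{i\le n}y_i-\sum_g\lambda'\xi_g\Big)^2=o(1).\tag{15}
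$$
By Assumption 1, $V_0:=\sum_{i\le n}Ey_i^2$ therefore lies in $[c,C]$.

The sum of $f_g^2$ over a triple is at most $2/n$. By Assumption 2, in at least $n/(4K)$ triples the sum over $g\in\mathcal C$ is at least $1/(2Kn)$. If independent variables have densities bounded by $M_g$, their sum has a density bounded by $\sqrt2(\sum M_g^{-2})^{-1/2}$ (Bobkov and Chistyakov, 2014). Taking $M_g=K/f_g$, we see that these $y_i$ have densities bounded by $C\sqrt n$.

**Tails.** For a sum $a$ of independent centered variables $\chi_l$ and any $s,r>0$, the inequality of Fuk and Nagaev (1971) gives
$$
Pr(|a|\ge s)\le\sum_lPr(|\chi_l|\ge s/r)+2\big(er\,Var(a)/s^2\big)^r.
$$
Apply it to $a_j$ with a large fixed $r$, and integrate over $s\ge\eta/2$. Since $Var(a_j)\le C/n$, $f_g\le G_*^{-1/2}$ and $\sum_gf_g^p\le\delta$,
$$
\sum_jE\big[|a_j|^p;|a_j|>\eta/2\big]\le C\sum_gE\big[\|\xi_g\|^p;\|\xi_g\|\ge c\eta\big]+Cn^{-p}\le C(\delta\mathcal T_p+n^{-p}).\tag{16}
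$$

Let $\mathcal E_i$ be the event that triple $i$ is discarded. Let $\mathcal M_i$ be the event that it is retained and $|y_i|>6\eta$, and let $\mathcal A_i$ be the complement of $\mathcal E_i\cup\mathcal M_i$. Outside $\mathcal A_i$, the largest $|a_j|$ in the triple exceeds $\eta/2$. Hence, for $0\le q\le p$,
$$
\sum_iE\big[|y_i|^q;\mathcal A_i^c\big]\le C\eta^{q-p}(\delta\mathcal T_p+n^{-p})\le C\varrho.\tag{17}
$$
On $\mathcal M_i$, all three $|a_j|$ exceed $\eta$. By independence and (16), $\sum_iE[1+|y_i|;\mathcal M_i]\le C\varrho^3$. Put $r_i=E[y_i;\mathcal E_i]$ and $m_i=E[y_i\mid\mathcal A_i]$. Because $Ey_i=0$,
$$
\sum_i|r_i|\le C\varrho,\qquad\sum_i|m_i+r_i|\le C\varrho^2.\tag{18}
$$

For $D\subset\{1,\ldots,n\}$, let $\Omega_D=\bigcap_{i\in D}\mathcal E_i\cap\bigcap_{i\notin D}\mathcal A_i$. The events $\Omega_D$ with $|D|\le2$ are disjoint and have total probability $1-O(\varrho^3)$. Given one of them, the retained $y_i$ are independent and satisfy (B1) and (B2), with $N=n-|D|$, $\bar m\le C\varrho$ and $V=V_0+O(n^{-\gamma})$. Let $S$ and $W$ refer to the retained triples. Then $e_i=y_i-S/N$, and
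$$
\lambda'\beta\in CI\iff\hat c_-\hat W_2^{1/2}\le S\le\hat c_+\hat W_2^{1/2}.\tag{19}
$$
Outside a negligible event, $\mathcal G$ holds and $\hat W_2=W_2-S^2/N>0$, so every step of the procedure is defined. Write $\vartheta=2z\phi(z)/V_0$.

**At most one discarded triple.** Here $\hat\alpha=\alpha$. Let $B_\pm$ be the boundaries (3) of the polynomials in Lemma 2.1. On $\mathcal G$, (19) implies $|S|\le C$, because $|\hat\rho_j|\le1$ and $\hat W_2\le W_2$. For bounded $s$, the right side of the first equation in (3) has $s$-derivative $O(\nu)$. So (19) is equivalent to $B_-(W)\le S\le B_+(W)$, and Lemma A.2 applies.

Since $\nu\le C\eta^2$, Lemma 2.1 and Taylor's theorem show that $\Lambda_0-(1-\alpha)$ and $\Lambda_1$ are $O(\eta^{R+1})$ on the events $\mathcal G^J$. At $x=0$ we have $\Lambda_2=-2z\phi(z)/w_2$, so (7) gives $E[\Lambda_2(W^J);\mathcal G^J]=-\vartheta+O(n^{-\gamma})$. Thus
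$$
Pr(\lambda'\beta\in CI\mid\Omega_D)=1-\alpha-\vartheta\sum_{i<j,\ i,j\notin D}m_im_j+O(\varepsilon_n).
$$
The sum is $O(\varrho^2)$, and $Pr(\Omega_\emptyset)=1-O(\varrho)$. By (18), the sets with $|D|\le1$ contribute
$$
-\vartheta\sum_{i<j}r_ir_j+O(\varepsilon_n)\tag{20}
$$
to the coverage error.

**Two discarded triples.** Let $D=\{i,j\}$, and condition also on the data in these triples. By (7) and Markov's inequality, outside an event of probability $O(n^{-\gamma/2})$,
$$
|W_2-V_0|+\sum_{l\notin D}|y_l|^3+S^2/N\le n^{-\gamma/2}.\tag{21}
$$
Then $\hat W_2-V_0$, $S/N$ and $P_\pm(\hat\rho,1/N)$ are $O(n^{-\gamma/2})$. Since $\mathrm{cl}$ is Lipschitz,
$$
\hat\alpha=\alpha-\mathrm{cl}(\vartheta y_iy_j)+O\big(n^{-\gamma/2}(1+|y_i|)(1+|y_j|)\big).
$$
By the Berry–Esseen theorem, the distribution function of $S/\sqrt{V_0}$ is within $Cn^{-\gamma}$ of $\Phi$. The conditional probability of (19) is therefore $1-\alpha+\mathrm{cl}(\vartheta y_iy_j)$, with the same remainder as in the last display. By (17), the sets with $|D|=2$ contribute
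$$
\sum_{i<j}E\big[\mathrm{cl}(\vartheta y_iy_j);\mathcal E_i\cap\mathcal E_j\big]+O(\varepsilon_n).\tag{22}
$$

**Proof of (i).** We have $r_ir_j=E[y_iy_j;\mathcal E_i\cap\mathcal E_j]$ and $|\mathrm{cl}(s)-s|\le C|s|^p$. So the sum of (20) and (22) is bounded in absolute value by
$$
C\Big(\sum_iE[|y_i|^p;\mathcal E_i]\Big)^2+C\varepsilon_n\le C\delta^2\big(\mathcal T_p^2+n^{-\gamma/4}\big),
$$
using (17) with $q=p$ and (14). Finally, $n^{-\gamma/4}\le CG_*^{-\gamma/5}$.

**Proof of (ii).** With probability tending to one, $\Omega_\emptyset$ occurs and (21) holds with $D=\emptyset$. Then $N=n$, $\hat c_\pm=\pm z+o(1)$ and $\hat W_2=V_0+o(1)$. By (15),
$$
(\lambda'\hat\beta-\hat\theta_\pm)/\varsigma=\sum_g\lambda'\xi_g-S+\hat c_\pm\hat W_2^{1/2}=\pm z\sqrt{V_0}+o_p(1).
$$
Assumption 1(i) gives $\sum_g\|A_g\|\le kK$, so $\sum_g\|A_g\|^2\le kK/G_*$. By the von Bahr–Esseen inequality and (15),
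$$
\frac{\hat\sigma^2}{G\varsigma^2}=\sum_g\Big(\lambda'\xi_g-\lambda'A_g\sum_l\xi_l\Big)^2=V_0+o_p(1).
$$
These two displays give $\hat{cv}_\pm\to\pm z$.

**Proof of (iii).** The perturbation is one more independent centered summand of $a_j$, bounded by $G_*^{-1/2}=o(\eta)$. It adds $n/G_*=o(1)$ to the total variance. The moment bound for $a_j$, (15) and (16) thus remain valid. Every $y_i$ now has a density bounded by $\sqrt{G_*}\le C\sqrt n\log n$. This gives (B2), which was the only use of Assumption 2. ∎

### A.5 Proof of Theorem 3

**(i)** Keep $\beta$ fixed, and let $u_g=X_g\lambda\epsilon_g$ with i.i.d. scalars $\epsilon_g$. Then $\Pi X_g'u_g=GA_g\lambda\epsilon_g$. The numbers $d_g=G\lambda'A_g\lambda$ are bounded and have average $\|\lambda\|^2$, so a fixed positive fraction of them exceed $\|\lambda\|^2/2$. Assumptions 1 and 2 therefore hold if $\epsilon_g$ has mean zero, variance at least $1/2$, a bounded density and a bounded $p$th moment.

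Let $Q_0=N(0,1)$ and $\psi(s)=\sqrt{\pi/2}\,\mathrm{sign}(s)$, so that $\int s\psi(s)\,dQ_0=1$. For a constant $a\ge1$, put $\varepsilon=(a\sqrt G)^{-p}$ and $b=aG\varepsilon=a^{1-p}G^{1-p/2}$. Define
$$
\Delta'=\varepsilon\big(N(a\sqrt G,1)-Q_0\big),\qquad d\Delta''=-\frac b{\sqrt G}\psi\,dQ_0,\qquad Q_j=Q_0+j(\Delta'+\Delta'').
$$
For large $G$, the measures $Q_0,Q_1,Q_2$ are probability laws with the properties listed above.

The rejection probability under $Q_j$ is a polynomial $\mathcal R(j)=\sum_rL_rj^r$. In the expansion of the product measure, consider the terms with $r'$ factors $\Delta'$ and $r''$ factors $\Delta''$. There are at most $G^{r'}$ ways to place the former, and $\Delta'$ has total variation at most $2\varepsilon$. Products of the $\psi(\epsilon_g)$ over distinct index sets are orthogonal under $Q_0$. By the Cauchy–Schwarz inequality, these terms together contribute at most $(2b/a)^{r'}(2b)^{r''}$ in absolute value.

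Hence $|L_r|\le(r+1)(2b)^r$. With $\Psi=G^{-1/2}\sum_g\psi(\epsilon_g)$, the same bound gives
$$
\Big|L_2-\frac{b^2}2E_{Q_0}\big[\varphi_G(\Psi^2-\pi/2)\big]\Big|\le\frac{8b^2}a.
$$
Under $Q_0$, we have $t=\sum_gd_g\epsilon_g/(\sigma\sqrt G)+o_p(1)$. The leading term has covariance $c_G=\|\lambda\|^2/\sigma\ge c$ with $\Psi$, and $\Psi^2$ is uniformly integrable. The hypothesis on $\varphi_G$ and the bivariate central limit theorem, applied along subsequences, give
$$
E_{Q_0}\big[\varphi_G(\Psi^2-\pi/2)\big]=c_G^2E\big[Z_0^2-1;|Z_0|>z\big]+o(1)=2c_G^2z\phi(z)+o(1).
$$
For a large fixed $a$, it follows that
$$
\mathcal R(2)-2\mathcal R(1)+\mathcal R(0)=2L_2+O(b^3)\ge cb^2.
$$
So one of the three rejection probabilities differs from $\alpha$ by at least $cb^2/4$, which is of order $G^{2-p}$.

**(ii)** With $\varepsilon$ as above, let
$$
Q=(1-\varepsilon)Q_0+\tfrac\varepsilon2N(a\sqrt G,1)+\tfrac\varepsilon2N(-a\sqrt G,1).
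$$
Both $Q_0$ and $Q$ give distributions in $\mathcal F_G$. Let $\mathcal R_0$ and $\mathcal R_Q$ be their rejection probabilities. Let $\mathcal R'$ be the rejection probability given that exactly one observation comes from the last two components. Then
$$
\mathcal R_Q-\mathcal R_0=G\varepsilon(\mathcal R'-\mathcal R_0)+O(G^2\varepsilon^2).
$$
Given one such observation, $|t|$ converges in law to $|Z_0+a|/\sqrt{1+a^2}$. Since $c'>1$, we can fix $a$ so that $\limsup\mathcal R'\le\alpha/4$.

If $\mathcal R_0\le\alpha/2$, then $\mathrm{err}_G\ge\alpha/2$. Otherwise $|\mathcal R_Q-\mathcal R_0|\ge G\varepsilon\alpha/5$ for large $G$. In both cases, $\mathrm{err}_G\ge cG^{1-p/2}$.

Finally, for the sample mean, $\hat\mu_{2,2}=\hat\mu_{1,2}'\Gamma\hat\mu_{1,2}=1$ and $\hat\mu_{1,1,1,1}\le G$. At $\alpha=0.05$, (1) then gives $\hat{cv}_{\rm GU}\ge z-(z^3-3z)/12>1.8$. ∎
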